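# Degree imbalance and the computational threshold for community detection in multi-layer network data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study community detection from $m$ sparse networks on $n$ common nodes, when every layer has its own unknown connectivity matrix. Existing methods lower the required edge density by a factor $m^{1/2}$, which is regarded as the limit of efficient computation. We show that this limit applies only when the expected degrees of the communities are balanced to within a relative error of about $n^{-1/4}$. If $\Delta$ measures the imbalance, then under a standard nondegeneracy condition the attainable factor is $\min\{m,\,m^{1/2}(1+n^{1/2}\Delta^2)\}$, up to logarithms. A polynomial-time algorithm attains it, and low-degree polynomials cannot improve on it. For $m\le n$ and nearly all community sizes the factor is $m$, which is statistically optimal and provably beyond the reach of least squares. For two communities in the intermediate regime we also find the exact constant of the threshold.

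*Some key words:* Community detection; Computational threshold; Equitable partition; Low-degree polynomial; Sparse network.

## 1. INTRODUCTION

A multi-layer network records $m$ kinds of relationship among the same $n$ nodes. In the multi-layer stochastic block model the nodes fall into $K$ communities shared by all layers, and each layer has its own unknown matrix of edge probabilities, of order $\rho$. One layer permits consistent recovery only if $n\rho\to\infty$. The basic question is by what factor $m$ layers relax this requirement. We call that factor the gain, and ignore logarithms when discussing it.

If the average of the layers is informative, for instance because all layers are assortative, the gain is $m$ (Bhattacharyya & Chatterjee, 2018; Paul & Chen, 2020; Chen et al., 2022). Lei et al. (2020) asked only that different communities connect differently. They proved a gain of $m^{1/2}$ for least squares and left its computation open. Lei & Lin (2023) obtained the same gain in polynomial time under a nondegeneracy condition.

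Lei et al. (2024) then considered two equal communities, with each layer assortative or disassortative at random. There exhaustive search gains $m$, whereas low-degree polynomials, a standard proxy for efficient algorithms, gain only $m^{1/2}$. The square root thus appears to be the computational price of not knowing the layers. The recent sharp thresholds of Gong et al. (2026) and Li (2026) concern at most $n^{o(1)}$ layers.

Our main contribution is to show that this price is seldom due, and to determine what is due instead. The efficient gain is

$$\min\{m,\ m^{1/2}(1+n^{1/2}\Delta^2)\},\tag{1}$$

where $\Delta$ is a degree imbalance defined in §2. In the model of Lei et al. (2024), the barrier breaks once the community sizes differ by much more than $n^{3/4}$. Nothing is left of it once they differ by $n^{3/4}m^{1/4}$. For any well-separated connectivity array with $m\le n$, nearly all choices of community sizes give the full gain $m$. To our knowledge, no earlier efficient guarantee improves polynomially on $m^{1/2}$ without an informative average or knowledge of the layers.

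Formula (1) covers imbalances so small that degrees classify a node no better than chance. They still yield labels with a polynomially small correlation with the truth. These labels suffice to learn how the layers should be combined, and the combined network then gives exact recovery.

Several ingredients have precedents. Channarond et al. (2012) clustered a single network by gaps in its degrees, and Kunisky (2024) showed how marginals govern the difficulty of testing in generalized block models. Side information or a nonzero mean is known to ease tensor estimation (Richard & Montanari, 2014; Lesieur et al., 2017; Yu & Xi, 2022). Our outer loop is a statistical form of colour refinement for graphs, and our Gram matrices are related to those of Florescu & Perkins (2016) and Lei & Lin (2023). The lower bound uses the cumulant method of Schramm & Wein (2022). Sohn & Wein (2025) obtained sharp constants for low-degree estimation in single-layer models.

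## 2. TENSOR STOCHASTIC BLOCK MODELS AND DEGREE IMBALANCE

We write $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$. High probability means probability tending to one.

Node $u$ has label $g_u\in\{1,\ldots,K\}$, where $K\ge2$, and $p_a$ is the proportion of nodes with label $a$. We observe independent variables

$$Y_{iuv}=Y_{ivu}\sim\text{Bernoulli}(B_{ig_ug_v})\qquad(i=1,\ldots,m;\ u<v).$$

Each $B_i=\rho B_i^0$ is a symmetric $K\times K$ matrix. Both $g$ and $B$ are deterministic and may change with $n$.

A partition $\pi$ of $\{1,\ldots,K\}$ is coarse if some cell contains two labels. Write $a\sim a'$ when $a$ and $a'$ share a cell, and define

$$\delta_{\pi i}=\max_{a\sim a',\,b}|B^0_{iab}-B^0_{ia'b}|,\qquad \gamma_{\pi i}=\max_{a\sim a',\,C\in\pi}\Big|\sum_{b\in C}p_b(B^0_{iab}-B^0_{ia'b})\Big|.$$

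Put $\delta_\pi^2=\sum_i\delta_{\pi i}^2$ and $\gamma_\pi^2=\sum_i\gamma_{\pi i}^2$. The first measures all the signal that $\pi$ leaves unexplained. The second measures the part visible in the numbers of neighbours that a node has in each cell. In graph-theoretic terms, $\gamma_\pi=0$ means that $\pi$ is equitable in every layer. Finally, let

$$\Delta^2=\min_{\pi\text{ coarse}}\frac{\gamma_\pi^2}{m},\qquad \lambda=\min\Big\{\sum_i\|B_i^0\phi\|^2:\ \|\phi\|=1,\ \sum_a\phi_a=0\Big\}.$$

We always have $\lambda\lesssim\delta_\pi^2\le m$, and $\lambda\asymp\delta_\pi^2$ when $K=2$. The nondegeneracy condition of Lei & Lin (2023) implies $\lambda\asymp m$.

For example, take labels $\pm1$ and $B_{iab}\propto1+\sigma_iab/2$ with $\sigma_i=\pm1$, as in Lei et al. (2024). Then $\lambda\asymp m$ and $\Delta\asymp|p_{1}-p_{-1}|$. If the layers instead cycle through the three matrices in equation (1) of Lei et al. (2020), their average carries no information, yet $\lambda\asymp m$ and $\Delta\asymp1$.

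## 3. A REFINEMENT APPROACH AND ITS STATISTICAL PROPERTIES

The algorithm starts with all nodes in one cell and refines this partition in $K-1$ rounds. Fix $\epsilon_0\in(0,1/3]$, and draw at random $8(K-1)$ disjoint groups of $N=\lfloor\epsilon_0n/(8K)\rfloor$ nodes. Each round uses eight groups $V_1,\ldots,V_8$ and then sets them aside.

Each of $V_3,V_6,V_7,V_8$ is arranged at random into ordered pairs $(u,u')$ whose members share a current cell, with at most one node per cell left over. Differences within pairs remove the structure already found. There are two subroutines.

*Weights.* The input consists of vectors $x$ and $x'$ on two groups, and a third group that is paired. Let $M$ have entry $\sum_vx_v(Y_{iuv}-Y_{iu'v})$ in row $i$ and column $(u,u')$, and form $M'$ from $x'$ in the same way. Return a leading left singular vector $w$ of $MM'^{T}$. Its $j$th rounding, for $j=1,\ldots,m$, replaces the $j$ entries of largest magnitude by their signs and the others by zero.

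*Split.* The input consists of $q$ arrays $h_k\in\{0,\pm1\}^{m\times V_1}$ with disjoint supports of size at most $r$. They give each node $u\notin V_1$ a feature vector $X_u$, with $X_{uk}=\sum_{i,v}h_{kiv}Y_{iuv}$. Let $M$ and $M'$ have rows $X_u-X_{u'}$, over the pairs in $V_7$ and $V_8$ respectively. Clip the entries of a leading right singular vector of $MM'^T$ at $\pm\{(\log n)/n\}^{1/2}$ to obtain $y$, and put $\xi=M'^Ty$. Score each node outside the groups used so far by $\xi^TX_u$. Within each cell, cut the sorted scores at every gap longer than

$$2\{(r\rho)^{1/2}\|\xi\|+\|\xi\|_\infty\}(\log n)^2.\tag{2}$$

A round performs the following steps for every current cell $C$, omitting (iii)–(v) if $m>n$. It returns the common refinement of all the cuts.

(i) Split, with the single entries $Y_{iuv}$ $(v\in V_1)$ as features.

(ii) Split, with the $m$ degrees $\sum_{v\in C\cap V_1}Y_{iuv}$ as features.

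(iii) Compute weights $w$ from the indicators of $C\cap V_1$ and $C\cap V_2$, using the pairs in $V_3$.

(iv) For each rounding $\omega$ of $w$, compute $z_u=\sum_i\omega_i\sum_{v\in C\cap V_1}Y_{iuv}$ on $V_4$ and $V_5$. Centre these values within each cell of each group to obtain $x$ and $x'$. From them compute weights $w'$, using the pairs in $V_6$.

(v) For each rounding $\omega'$ of each $w'$, split with the features $\sum_i\omega_i'Y_{iuv}$ $(v\in V_1)$.

To label the nodes that were set aside, run the algorithm again with groups disjoint from the first ones. Match the two outputs on their common nodes.

*Assumption* 1. Network sparsity: $\rho\le1$ and the entries of $B^0$ lie in $[0,1]$.

*Assumption* 2. Community sizes: $K$ is fixed and $\min_ap_a\gtrsim1$.

*Assumption* 3. Number of layers: $\log m\lesssim\log n$.

These assumptions are in force throughout. Three lemmas describe a round that begins with cells that are unions of communities, corresponding to a partition $\pi$. Let $L=(\log n)^8$. Let $G_{aa'}$ be the $m\times K$ matrix with entries $B^0_{iab}-B^0_{ia'b}$, and let $p_C$ be $p$ with its entries outside $C$ set to zero. Proofs are in the Supplementary Material.

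**LEMMA 1.** *With high probability, no cut separates two nodes of the same community. Let $\mu_a$ be the mean feature vector of community $a$ in a given call of Split. That call divides a cell with high probability if*

$$S=\max_{a\sim a'}\frac{\|\mu_a-\mu_{a'}\|^2}{r\rho}\ge\{1+(q/n)^{1/2}\}(\log n)^6.$$

The next lemma shows that useful weights can be learned from degrees that are much too weak to divide a cell.

**LEMMA 2.** *Suppose that $m\le n$, $n\rho\delta_\pi^2\le Lm^{1/2}$ and $n\rho\gamma_\pi^2\ge L(m/n)^{1/2}$. With high probability, for some cell $C$, step (iii) returns a unit vector satisfying*

$$n\rho\max_{a\sim a'}(w^TG_{aa'}p_C)^2\gtrsim(m/n)^{1/2}.\tag{3}$$

The right side of (3) may vanish. The main step amplifies this signal.

**LEMMA 3.** *Suppose that $m\le n$, $n\rho\delta_\pi^2\le Lm^{1/2}$, $n\rho\lambda\ge L$ and $\gamma_\pi^2\le c_1\lambda$, for a small enough constant $c_1>0$. Let $w$ be a unit vector that satisfies (3) and is independent of the edges read in steps (iv) and (v). With high probability, one of the calls in step (v) has $S\gtrsim n\rho\lambda/\log n$.*

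**THEOREM 1 (MAIN THEOREM).** *Suppose that every coarse partition $\pi$ satisfies at least one of the conditions*

$$n\rho\delta_\pi^2\ge Lm^{1/2},\tag{4}$$

$$n\rho\gamma_\pi^2\ge L(m/n)^{1/2}\quad\text{and}\quad n\rho\max(\gamma_\pi^2,\lambda)\ge L.\tag{5}$$

*Then the algorithm, which runs in polynomial time, recovers $g$ exactly up to a label permutation with high probability.*

No positivity is needed, and different partitions may satisfy different conditions. In the usual case $\lambda\asymp m$, the theorem gives (1). Define $\rho^*$ by

$$n\rho^*=\frac1m+\frac1{m^{1/2}(1+n^{1/2}\Delta^2)}.$$

**COROLLARY 1.** (a) *If $\lambda\asymp m$ and $\rho\ge\rho^*(\log n)^9$, recovery is exact with high probability.*

(b) *Suppose only that $\sum_{i,b}(B^0_{iab}-B^0_{ia'b})^2\gtrsim m$ for all $a\ne a'$. For every $\epsilon>0$, the vectors $p$ for which $\Delta\le\epsilon$ occupy a fraction $O(\epsilon)$ of the simplex. If $m\lesssim n$ and $nm\rho\ge(\log n)^{11}$, recovery is exact with high probability for all $p$ outside a fraction $O(1/\log n)$ of the simplex.*

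Part (b) uses exactly the separation condition in the principal case of Lei et al. (2020). It raises their gain from $m^{1/2}$ to $m$, with an efficient estimator. For $m\le n$, part (a) has three regimes.

| Imbalance | Gain |
|---|---|
| $\Delta\le n^{-1/4}$ | $m^{1/2}$ |
| $n^{-1/4}\le\Delta\le(m/n)^{1/4}$ | $(mn)^{1/2}\Delta^2$ |
| $\Delta\ge(m/n)^{1/4}$ | $m$ |

For $m>n$ and $\Delta\asymp1$ the gain is $(mn)^{1/2}$. Recovery can then succeed even though most layers have no edges.

In the middle regime the threshold has an exact constant. Let $K=2$, let $d_{ia}=n\sum_bp_bB_{iab}$ and $\bar d_i=\sum_ap_ad_{ia}$, and define the overdispersion of layer $i$ as

$$\tau_i=\sum_ap_a(d_{ia}-\bar d_i)^2/\bar d_i.$$

Consider the subnetwork on the nodes that belong to no group. Let $T_{ui}$ be the degree of $u$ in its $i$th layer, and let $\hat d_i$ be the average of these degrees. Compute a leading right singular vector $\hat w$ of the table $(T_{ui}-\hat d_i)/\hat d_i^{1/2}$. Supply the unit vector proportional to $(\hat w_i/\hat d_i^{1/2})$ to step (iv) as a further candidate for $w$.

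**THEOREM 2.** *Let $K=2$ and fix $\epsilon>0$. Suppose that the entries of $B^0$ are at least $\epsilon$, and that*

$$n^\epsilon\le m\le n^{1-\epsilon},\qquad n\rho m^{1/2}\le n^{-\epsilon},\qquad n\rho\lambda\ge n^\epsilon.$$

*If $\sum_i\tau_i\ge(1+\epsilon)(m/n)^{1/2}$ and $\epsilon_0$ is small enough in terms of $\epsilon$, the modified algorithm recovers $g$ exactly, up to a label permutation, with high probability.*

*Remark* 1. The algorithm uses $\rho$ only in (2), and an overestimate never causes a wrong cut. If $\rho$ is unknown, try $1,1/2,1/4,\ldots$ and stop when $K$ cells are first obtained.

## 4. LOWER BOUNDS

### 4·1. *Low-degree polynomials*

A lower bound must hide $B$ from the algorithm, and we do so by perturbing a given model. Fix a coarse partition $\pi$ and reveal the cell of every node. Redraw the labels independently within cells, with probabilities proportional to $p$.

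Let $\bar B_i$ be obtained by averaging $B_i$, with weights $p$, over each pair of cells. Replace $B_i$ by

$$\tilde B_i=\bar B_i+\sigma_i(B_i-\bar B_i),\tag{6}$$

where the $\sigma_i\in[-1,1]$ have mean zero and are independent of each other and of the labels. Suppose that $\tilde B_{iab}(1-\tilde B_{iab})\ge v_i>0$ always holds. Let $f_i(a,C')$ be the weighted average of $B_{iab}-\bar B_{iab}$ over $b\in C'$. With $E_C$ denoting the weighted average over $a\in C$, put

$$t_i=\frac{n^{3/2}}{v_i}\max_{C,C'}E_C\{f_i(a,C')^2\},\qquad s_i=\frac n{v_i}\max_{a,b}(B_{iab}-\bar B_{iab})^2.$$

**THEOREM 3.** *Suppose that $\sum_it_i^2\le1$ and*

$$\zeta=\max\Big\{n^{-1/2},\ \max_it_i,\ \Big(\sum_is_i^2\Big)^{1/2}\Big\}\to0.$$

*There is a universal $c_2>0$ such that, under (6), uniformly over polynomials $F$ of degree at most $\zeta^{-c_2}$,*

$$E\{F(Y)-1(g_1=g_2)\}^2\ge\operatorname{var}\{1(g_1=g_2)\}-o(1).$$

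Thus such polynomials cannot compare two nodes in the same cell better than a constant guess does. If $v_i\gtrsim\rho$, then $t_i\lesssim n^{3/2}\rho\gamma_{\pi i}^2$ and $s_i\lesssim n\rho\delta_{\pi i}^2$. For a signal spread evenly over the layers, Theorem 3 therefore applies once (4) and the first part of (5) both fail by a power of $\log n$.

**COROLLARY 2.** *Suppose that $m\to\infty$, $\lambda\asymp m$, the entries of $B^0$ are bounded away from zero, and $\max_i\gamma_{\pi i}^2\lesssim\gamma_\pi^2/m$ for all coarse $\pi$. Let $\rho\le\rho^*/(\log n)^{c_3}$, for a large enough universal $c_3$. Then either almost all nodes are isolated in every layer, or there is a perturbation (6) for which the conclusion of Theorem 3 holds at degree $(\log n)^2$. With high probability, this perturbation preserves the orders of $\lambda$ and $\rho^*$.*

### 4·2. *The exact constant*

Take independent uniform labels and signs in $\{\pm1\}$, and let

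$$B_{iab}=\rho_0\{1+\sigma_i(\alpha a+\alpha b+\beta ab)\},\qquad\kappa=n^{3/2}m^{1/2}\rho_0\alpha^2.$$

**COROLLARY 3.** *Fix $\epsilon>0$. Suppose that $2|\alpha|+|\beta|\le1-\epsilon$, $n^\epsilon\le m\le n^{1-\epsilon}$ and $n^\epsilon/(m\beta^2)\le n\rho_0\le n^{-\epsilon}m^{-1/2}$.*

(a) *If $\kappa\ge1+\epsilon$, exact recovery is possible in polynomial time.*

(b) *If $\kappa\le1-\epsilon$, there is $c>0$ such that the likelihood ratio against independent* Bernoulli$(\rho_0)$ *edges, projected on polynomials of degree $n^c$, has bounded $L^2$ norm under that null. If also $\beta\to0$, the conclusion of Theorem 3 holds at degree $n^c$.*

A bounded projected likelihood ratio is the hardness criterion of Lei et al. (2024). In that sense the constant 1 in Theorem 2 cannot be improved.

### 4·3. *Least squares*

The estimator of Lei et al. (2020) does not benefit from imbalance, even when it is computed exactly.

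**PROPOSITION 1.** *Suppose that $m\le n^2$, $n\rho m^{1/2}\to0$, and the network has an edge with high probability. Then with high probability every minimizer of the unweighted least squares criterion misclassifies at least $n\min_ap_a/2$ nodes.*

## 5. DISCUSSION

The two square roots in the literature have different causes. Least squares stops at $m^{1/2}$ because a cluster made of one edge outscores the true partition. Efficient methods stop there when some coarse partition is almost exactly equitable.

The results have limits. The computational lower bounds concern polynomials and are not proofs against all efficient algorithms. The logarithmic factors and sample splitting are chosen for the proof, and we report no simulations. For $K\ge3$ and small $\lambda$, the intermediate regime remains open. Finally, unrestricted node effects in each layer would mask the degree signal, so our guarantees do not extend to such degree-corrected models.

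# Supplementary Material

## PROOF OF LEMMAS AND MAIN THEOREM

Write $\ell=\log n$. We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $X_k$ be independent centred matrices of dimension polynomial in $n$, with $\|X_k\|\le R$. Suppose that $\sum_kE(X_kX_k^T)$ and $\sum_kE(X_k^TX_k)$ have norm at most $v$. For any fixed $A$, with probability at least $1-n^{-A}$,

$$\Big\|\sum_kX_k\Big\|\lesssim(v\ell)^{1/2}+R\ell.\tag{S.1}$$

Bounds on random quantities below hold with high probability.

By Hoeffding's inequality for sampling without replacement, the community proportions of every group are within $O\{(\ell/n)^{1/2}\}$ of $p$. By Chebyshev's inequality, each label pair $(a,a')$ with $a\sim a'$ occurs $\gtrsim n$ times in every paired group. We condition on groups and pairings with these properties. Each step reads edges different from those that determined its input, so we may condition on that input too.

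Define the seminorm $\Gamma(\phi)=\max_{a\sim a'}\|G_{aa'}\phi\|$. Then $\Gamma(\phi)\lesssim\delta_\pi\|\phi\|$ and $\max_C\Gamma(p_C)\asymp\gamma_\pi$. If $\psi$ lists the community counts of $C\cap V_j$ and $n\rho\delta_\pi^2\le Lm^{1/2}$, then

$$n\rho\,\Gamma(\psi/N-p_C)^2\lesssim Lm^{1/2}\ell/n=o\{(m/n)^{1/2}\}.\tag{S.2}$$

**LEMMA 4.** *Let $M$ and $M'$ have at most $k$ rows and exactly $q$ columns, with $k,q$ polynomial in $n$. Suppose that their entries are linear combinations, with coefficients in $[-1,1]$, of disjoint sets of independent Bernoulli variables, and have variance at most $\nu$. Let $\Theta,\Theta'$ be their means, and suppose that*

$$\theta=\max(\|\Theta\|,\|\Theta'\|)^2\ge[1+\nu\{k(k+q)\}^{1/2}]\ell^3.$$

*Then $\|M'\|\lesssim\theta^{1/2}+\{\nu(k+q)\ell\}^{1/2}$, and*

$$\|(M-\Theta)M'^T\|+\|\Theta(M'-\Theta')^T\|=o(\theta).$$

*Proof.* The first claim follows from (S.1), since $\ell\le\theta^{1/2}$. Likewise each column of $M'$ has norm $\lesssim\theta^{1/2}+(k\nu\ell)^{1/2}+\ell\lesssim\theta^{1/2}$.

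Let $A$ be a fixed matrix with at most $k$ rows and $q$ columns. Expand $(M-\Theta)A^T$ over the Bernoulli variables. Both variance terms in (S.1) are at most $k\nu\|A\|^2$, so

$$\|(M-\Theta)A^T\|\lesssim(k\nu\ell)^{1/2}\|A\|+\ell\max_j\|Ae_j\|.$$

Conditioning on $A=M'$ gives the bound $(k\nu\ell\theta)^{1/2}+\nu\{k(k+q)\}^{1/2}\ell+\ell\theta^{1/2}=o(\theta)$. The same inequality for $M'$, with $A=\Theta$, handles the other term. □

*Proof of Lemma* 1. Given $\xi$, each score is a sum of independent terms bounded by $\|\xi\|_\infty$, and has variance at most $r\rho\|\xi\|^2$. By (S.1), every score in every call is within half of (2) of its mean $\xi^T\mu_{g_u}$. This proves the first claim.

For the second, take $k=n$ and $\nu=2r\rho$ in Lemma 4. Both $\Theta$ and $\Theta'$ have $\gtrsim n$ rows equal to a longest difference $\mu_a-\mu_{a'}$ with $a\sim a'$. Therefore

$$\|\Theta\Theta'^T\|\asymp\theta\asymp nr\rho S.$$

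Each coordinate of this difference is at most $r\rho$ in magnitude, so $S\le qr\rho$ and $\theta\gtrsim nS^2/q\ge\ell^{12}$. Lemma 4 applies and gives $\|MM'^T-\Theta\Theta'^T\|=o(\theta)$.

Let $y_0,y_1$ be leading left and right singular vectors of $MM'^T$. Then $y_1$ is within $o(1)$ of $\Theta'\Theta^Ty_0/\|MM'^T\|$, whose entries are $O(n^{-1/2})$. Clipping therefore moves $y_1$ by $o(1)$, and

$$\|\Theta\xi\|\ge\|MM'^Ty\|-\|(M-\Theta)M'^T\|\gtrsim\theta.$$

Hence two communities in one cell have mean scores that differ by $\gtrsim\theta n^{-1/2}$.

By (S.1), each column of $M'$ has absolute sum $\lesssim nr\rho+\ell$. Together with $\|\xi\|\le\|M'\|$ and $\|y\|_\infty\le(\ell/n)^{1/2}$, this gives

$$\frac{(r\rho)^{1/2}\|\xi\|+\|\xi\|_\infty}{\theta n^{-1/2}}\lesssim S^{-1/2}+\frac{\{(1+q/n)\ell\}^{1/2}}S+\frac{\ell^{3/2}}\theta\lesssim\ell^{-3}.$$

Thus (2) is $o(\theta n^{-1/2})$. The cell contains at most $K$ distinct mean scores, so some gap exceeds (2). □

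**LEMMA 5.** *Let $m\le n$, and let $\phi,\phi'$ list the sums of $x,x'$ over each community. Suppose that $\Gamma(\phi-\phi')=o\{\Gamma(\phi)\}$ and, for $y=x$ and $y=x'$,*

$$\ell^3\{\|y\|_\infty^2+\rho(mn)^{1/2}\|y\|^2\}=o\{n\rho^2\Gamma(\phi)^2\}.$$

*Then Weights returns $w$ with $\max_{a\sim a'}|w^TG_{aa'}\phi|\gtrsim\Gamma(\phi)$.*

*Proof.* Rescale $x$ and $x'$ so that their largest entry has magnitude one. The column of $\Theta$ for the pair $(u,u')$ is $\rho G_{g_ug_{u'}}\phi$. Hence $\|\Theta\|^2\asymp n\rho^2\Gamma(\phi)^2$ and $\|\Theta-\Theta'\|=o(\|\Theta\|)$.

Lemma 4, with $k=m$ and $\nu=2\rho\max(\|x\|,\|x'\|)^2$, gives $\|MM'^T-\Theta\Theta^T\|=o(\|\Theta\|^2)$. Thus $\|w^T\Theta\|\ge\{1-o(1)\}\|\Theta\|$. There are at most $n$ columns, and the claim follows. □

*Proof of Lemma* 2. Choose $C$ with $\Gamma(p_C)\asymp\gamma_\pi$, and put $t=n\rho\gamma_\pi^2$. By (S.2), the two indicators satisfy $\Gamma(\phi)\asymp n\gamma_\pi$ and $\Gamma(\phi-\phi')=o(n\gamma_\pi)$. Hence $n\rho^2\Gamma(\phi)^2\asymp n^2\rho t$.

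We have $n^2\rho t\ge Ln\rho(mn)^{1/2}$. Since $t\le nm\rho$, we also have $n^2\rho t\ge nt^2/m\ge L^2$. Lemma 5 applies, and (S.2) converts its conclusion into (3). □

*Proof of Lemma* 3. We first control rounding. Let $a_1\ge\cdots\ge a_m$ be the ordered magnitudes of the entries of a unit vector $w$, put $a_{m+1}=0$, and let $\omega^{(j)}$ be its roundings. Then

$$w=\sum_j(a_j-a_{j+1})\omega^{(j)},\qquad\sum_j(a_j-a_{j+1})j^{1/2}\le\sum_ja_jj^{-1/2}\lesssim\ell^{1/2}.$$

So for any vector $y$, some nonzero rounding satisfies

$$(\omega^Ty)^2\gtrsim\|\omega\|^2(w^Ty)^2/\ell.\tag{S.3}$$

Next we examine the vectors $x$ and $x'$ in step (iv). Put $t_0=(m/n)^{1/2}$ and $\nu=n\rho\|\omega\|^2$, so that $\operatorname{var}(z_u)\le\nu$. Let $\mu_a$ now denote the mean of $z_u$ in community $a$, and let $\eta=\max_{a\sim a'}|\mu_a-\mu_{a'}|$. By (3), (S.2) and (S.3), some rounding has $\eta^2\gtrsim\nu t_0/\ell$. Also $\eta\le\nu$. Consequently

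$$\nu\lesssim\eta^2\ell/t_0,\qquad1\lesssim\eta^2\ell^2/t_0^2.$$

Let $\phi^*_b=Np_b(\mu_b-\bar\mu_b)$, where $\bar\mu_b$ is the $p$-weighted average of $\mu$ on the cell of $b$. Then $\|\phi^*\|\asymp n\eta$, and $\phi^*$ sums to zero on each cell. Centring does not increase Euclidean norms and at most doubles maximum norms. Thus (S.1) gives

$$\|x\|_\infty^2\lesssim\eta^2+\nu\ell+\ell^2\lesssim\eta^2\ell^4/t_0^2,$$

$$\|x\|^2+\|\phi-\phi^*\|^2\lesssim n\ell\eta^2+n\nu\ell+\ell^2\lesssim n\eta^2\ell^4/t_0.$$

The same bounds hold for $x'$ and $\phi'$.

We now bound $\Gamma(\phi^*)$ from below. Write $(B_i^0\phi^*)_a$ as its weighted average over the cell $C'$ containing $a$, plus a deviation. As a vector indexed by $i$, the deviation has norm at most $\Gamma(\phi^*)$. By symmetry of $B_i^0$, the average equals

$$\Big(\sum_{a\in C'}p_a\Big)^{-1}\sum_b\phi_b^*\sum_{a\in C'}p_aB^0_{iba}.$$

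This is $O(\gamma_{\pi i}\|\phi^*\|)$, because $\phi^*$ sums to zero on cells. Hence

$$\lambda\|\phi^*\|^2\lesssim\Gamma(\phi^*)^2+\gamma_\pi^2\|\phi^*\|^2.$$

For small $c_1$ we obtain $\Gamma(\phi^*)^2\gtrsim\lambda n^2\eta^2$.

It remains to check Lemma 5. The hypotheses give $\delta_\pi^2/\lambda\le m^{1/2}$, so

$$\frac{\Gamma(\phi-\phi^*)^2}{\Gamma(\phi^*)^2}\lesssim\frac{m^{1/2}\ell^4}{nt_0}=\frac{\ell^4}{n^{1/2}},$$

and likewise for $\phi'$. Since $nm\rho\gtrsim n\rho\lambda\ge\ell^8$,

$$\ell^3\{\|x\|_\infty^2+\rho(mn)^{1/2}\|x\|^2\}\lesssim\eta^2\ell^7(n/m+n^2\rho)\lesssim n^2\rho\eta^2\ell^7,$$

whereas $n\rho^2\Gamma(\phi)^2\gtrsim n^2\rho\eta^2\ell^8$.

Lemma 5 and (S.3) therefore give a rounding $\omega'$ and labels $a\sim a'$ with

$$\|G_{aa'}^T\omega'\|^2\ge\frac{(\omega'^TG_{aa'}\phi)^2}{\|\phi\|^2}\gtrsim\lambda\|\omega'\|^2/\ell.$$

In step (v), $r=\|\omega'\|^2$, and the means of feature $v$ in communities $a$ and $a'$ differ by $\rho(G_{aa'}^T\omega')_{g_v}$. Thus $S\gtrsim n\rho\lambda/\ell$. □

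*Proof of Theorem* 1. By Lemma 1, cells remain unions of communities on the nodes not yet set aside. It suffices to show that a round starting from a coarse $\pi$ divides a cell.

If (4) holds, step (i) has $q=mN$, $r=1$ and $S\asymp n\rho\delta_\pi^2$, so Lemma 1 applies. Otherwise (5) and (S.2) hold. If $m>n$ or $\gamma_\pi^2>c_1\lambda$, then for a suitable cell step (ii) has $q=m$, $r=N$ and

$$S\asymp n\rho\gamma_\pi^2\gtrsim L\{1+(m/n)^{1/2}\}.$$

In the remaining case, Lemmas 2 and 3 give a call in step (v) with $q=N$ and $S\gtrsim\ell^7$. Lemma 1 applies in both cases.

After $K-1$ rounds the cells are the communities. The nodes common to the two runs include every community, so the outputs can be matched. There are $O(m^2)$ subroutine calls, each taking polynomial time. □

*Proof of Corollary* 1. In (a), $n\rho\lambda\gtrsim\ell^9$, and one of $n\rho m^{1/2}$ and $n^{3/2}\rho m^{1/2}\Delta^2$ is at least $\ell^9/2$. The first gives (4) and the second gives (5), for all $\pi$.

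In (b), summing over cells shows that $\gamma_\pi\gtrsim\min_{a\ne a'}\|G_{aa'}p\|$. If $y$ is a leading right singular vector of $G_{aa'}$, then $\|G_{aa'}p\|\gtrsim m^{1/2}|y^Tp|$. At some vertex of the simplex, $|y^Tp|\ge K^{-1/2}$. So either $|y^Tp|\ge K^{-1/2}/2$ everywhere, or $y^Tp$ varies by at least $K^{-1/2}/2$ over the simplex.

In either case $\{p:|y^Tp|\lesssim\epsilon\}$ has relative volume $O(\epsilon)$. A union over $a,a'$ proves the first claim. For the second, $\Delta\ge1/\ell$ gives $n\rho\gamma_\pi^2\ge\ell^9$, which implies (5). □

## SPECTRUM OF THE DEGREE TABLE

We use two published results. The first is the spectrum universality theorem of Brailovskaya & van Handel (2024). Let $X$ be a sum of independent centred symmetric $m\times m$ matrices of norm at most $R$. Let $W'$ be centred Gaussian with the same covariance, and let $A$ be fixed and symmetric. With probability at least $1-me^{-t}$, the spectra of $A+X$ and $A+W'$ are at Hausdorff distance

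$$\lesssim\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt,\tag{S.4}$$

where $\sigma^2=\|E(X^2)\|$ and $\sigma_*^2=\sup_{\|x\|=\|y\|=1}E(x^TXy)^2$.

The second concerns a Gaussian orthogonal ensemble matrix $W$ with off-diagonal variance $1/m$. In probability, $\lambda_{\max}(W)\to2$, and $\lambda_{\max}(\kappa yy^T+W)\to\kappa+1/\kappa$ for unit $y$ and fixed $\kappa>1$ (Féral & Péché, 2007).

*Proof of Theorem* 2. The only coarse partition has one cell. We have $\sum_i\tau_i\asymp n\rho\gamma_\pi^2$ and $n\rho\delta_\pi^2\le m^{1/2}$. By Theorem 1 we may assume that $n\rho\gamma_\pi^2<L(m/n)^{1/2}$. The other hypotheses of Lemma 3 then hold, so it suffices to prove (3) for the new candidate.

By the calculation in (S.2), passing to the subnetwork multiplies $(n/m)^{1/2}\sum_i\tau_i$ by at least $(1-\epsilon_0)^{3/2}-o(1)$. The same calculation shows that the change in proportions does not affect (3). We therefore let all notation refer to the subnetwork, and have

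$$1+\epsilon/2\le\kappa=(n/m)^{1/2}\sum_i\tau_i\lesssim L.$$

Define

$$\Theta_{ui}=(d_{ig_u}-\bar d_i)/\bar d_i^{1/2},\qquad Z_{ui}=(T_{ui}-d_{ig_u})/\bar d_i^{1/2}.$$

Then $A=(mn)^{-1/2}\Theta^T\Theta$ has rank one and norm $\kappa$. Put $d=nm\rho\gtrsim n^\epsilon$ and $\eta=\ell/(n^2\rho)^{1/2}$. Thus $\eta$ is polynomially small, $\eta n=\ell(mn/d)^{1/2}$ and $(n\rho)^{-1}=m/d$. Call a matrix negligible if its norm is $o\{(mn)^{1/2}\}$.

*Centring and scaling.* Let $J$ project onto the two community indicators. By (S.1),

$$\|Z\|\lesssim(n\ell)^{1/2},\qquad\|JZ\|+\max_u\|Z_{u\cdot}\|\lesssim(m\ell)^{1/2},\tag{S.5}$$

and $\max_i|\hat d_i/\bar d_i-1|\lesssim\eta$. After the columns of $\Theta+Z$ are centred, its Gram matrix differs from $\Theta^T\Theta+Z^TZ$ by $O(\|\Theta\|\|JZ\|+\|JZ\|^2)$. Replacing $\bar d_i$ by $\hat d_i$ changes it by $O(\eta n\ell)$. Both errors are negligible.

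*A perturbation bound.* Let $Z_0$ satisfy (S.5), and add to it $H+H'$, where $H'=JH'$ and $\|H'\|\lesssim(m\ell)^{1/2}$. Suppose that, given $Z_0$, the matrix $H$ is a sum of independent centred terms, each supported on one column and with absolute sum $\lesssim(n\rho)^{-1/2}$. Suppose also that the covariance matrix of each column of $H$ has norm $\lesssim\eta$. Then (S.1), used as in Lemma 4, gives

$$\|H\|^2\lesssim\eta n\ell+\ell^2m/d,\qquad\|H^TZ_0\|\lesssim\ell(\eta mn)^{1/2}+\ell^{3/2}m/d^{1/2}.$$

Moreover $\|H'^TZ_0\|\le\|H'\|\|JZ_0\|\lesssim m\ell$. The Gram matrix therefore changes negligibly. These bounds extend to Poisson variables, as limits of Bernoulli sums.

*Independent rows.* Replace each Bernoulli edge by a Poisson variable with the same mean. The coupling fails with probability at most $mn^2\rho^2\to0$. At each node $u$ of layer $i$, add a Poisson number of loops with mean $B_{ig_ug_u}/2$, each contributing two to the degree. The normalized addition has entry variance $O(1/n)=O(\eta)$. Its mean is constant on communities and has norm $O\{(m\rho)^{1/2}\}$. The perturbation bound applies.

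Each layer is now a Poisson process of ordered node pairs with intensity $B_{ig_ug_v}/2$. Given the numbers $N_{ia}$ of edge ends in each community, these ends are independent and uniform within communities. Generate them as the first $N_{ia}$ terms of infinite sequences, and draw independent variables

$$N'_{ia}\sim\text{Poisson}\{(1-\eta)np_ad_{ia}\}.$$

The first $N'_{ia}$ terms give a table with independent Poisson entries of mean $(1-\eta)d_{ig_u}$. Let $Z'$ be this table, centred at its mean and divided by $\bar d_i^{1/2}$. It satisfies (S.5).

Both $N_{ia}$ and $N'_{ia}$ are within $O\{(n^2\rho\ell)^{1/2}\}$ of their means, so $0\le N_{ia}-N'_{ia}\lesssim\eta n^2\rho$. Condition on these counts and on $Z'$. The remaining ends form a perturbation of the kind above: their centred positions give $H$, and the deviations of their counts give $H'$. Hence $Z^TZ-Z'^TZ'$ is negligible.

*The outlier.* Each diagonal entry of $Z'^TZ'$ has mean $(1-\eta)n$. Its summands have variance $\lesssim m/d$, and are $\lesssim\ell^2m/d$ outside an event of superpolynomially small probability. Its deviation is thus $\lesssim(mn\ell/d)^{1/2}+\ell^3m/d$, which is negligible.

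Let $X$ be the off-diagonal part of $(mn)^{-1/2}Z'^TZ'$. It is a sum of independent centred matrices, one for each node, of norm $\lesssim\ell(m/n)^{1/2}$ by (S.5). Truncating them at this level changes means and covariances by less than any prescribed negative power of $n$. We may therefore use (S.4) with $R\lesssim\ell(m/n)^{1/2}$.

The entries above the diagonal of $X$ are uncorrelated. Their variances are $(1-\eta)^2(1+c_{ij})/m$, where

$$|c_{ij}|\le(\tau_i/\bar d_i)^{1/2}(\tau_j/\bar d_j)^{1/2}\lesssim1.$$

So $\sigma\lesssim1$ and $\sigma_*\lesssim m^{-1/2}$, and (S.4) tends to zero for $t=2\ell$. In addition,

$$\max_i\frac1m\sum_j|c_{ij}|\lesssim\Big(\sum_j\tau_j/d\Big)^{1/2}$$

is polynomially small. Construct $W'$ and $W$ from the same standard normal variables. The Gaussian series bound, which is (S.1) without its last term (Tropp, 2012), gives $\|W'-W\|=o(1)$.

It follows that $\lambda_{\max}(X)=2+o(1)$ and $\lambda_{\max}(A+X)\ge2+c$ for a constant $c>0$. Up to scale, a multiple of the identity and an error $o(1)$, the observed Gram matrix is $A+X$. Hence $\hat w^TA\hat w\ge c-o(1)$. Since $\bar d_i\asymp n\rho$, $\hat d_i/\bar d_i=1+O(\eta)$ and $\eta L^{1/2}\to0$, this gives (3). Lemmas 3 and 1 complete the proof. □

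## PROOF OF THE LOWER BOUNDS

*Proof of Theorem* 3. Let $D=\lfloor\zeta^{-c_2}\rfloor$, and let $x$ be $1(g_1=g_2)$ minus its mean. For an entry $e=(i,\{u,v\})$, let $P_e$ be its probability given the labels and multipliers, and let $v_e=v_i$. For a set $I$ of entries, let $\kappa_I$ be the joint cumulant of $x$ and $(P_e:e\in I)$. Following the method of Schramm & Wein (2022), put

$$U=\sum_{|I|\le D}\kappa_I\prod_{e\in I}\frac{Y_e-P_e}{P_e(1-P_e)}.$$

For $|I'|\le D$, the moment–cumulant recursion gives

$$E\Big(U\prod_{e\in I'}Y_e\Big)=\sum_{I\subseteq I'}\kappa_IE\Big(\prod_{e\in I'\setminus I}P_e\Big)=E\Big(x\prod_{e\in I'}Y_e\Big).$$

Therefore $E(Fx)=E(FU)$ for every $F$ of degree at most $D$, and $E(F-x)^2\ge E(x^2)-E(U^2)$. Conditional orthogonality gives

$$E(U^2)\le\sum_{1\le|I|\le D}\kappa_I^2\prod_{e\in I}v_e^{-1}.\tag{S.6}$$

We show that this tends to zero.

*Expansion.* If $u$ and $v$ lie in cells $C$ and $C'$, then

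$$P_e=E(P_e)+\sigma_if_i(g_u,C')+\sigma_if_i(g_v,C)+\sigma_ih_i(g_u,g_v).$$

This defines $h_i$, and each random term has mean zero in each of its variables given the others. Expand $\kappa_I$ by choosing one of the three random terms for each entry.

Record a choice as a hypergraph $H$ on layers and nodes, allowing repeated edges. The first term gives a short edge $\{i,u\}$, with idle end $v$, and the second gives $\{i,v\}$. The third gives a long edge $\{i,u,v\}$. The resulting cumulant vanishes unless every vertex other than nodes 1 and 2 has degree at least two, and every component contains node 1 or 2. Consider only such $H$.

Call a vertex special if it is node 1 or 2, has degree at least three, or is the layer of a long edge. Let $r$ be the total degree of the special vertices. Then $1\le r\le3D$, and there are at most $r$ long edges.

*One cumulant.* Write the cumulant as a sum over set partitions of its arguments. In a nonzero term, the two edges at any nonspecial vertex lie in the same block. This joins the edges into at most $r$ classes, because each class meets a special vertex. Together with $x$ there are at most $r+1$ objects to partition, so the absolute coefficients sum to at most $(r+1)^{r+1}$.

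In each term, bound $|x|$ and $|\sigma_i|$ by one, and maximize over the labels of special nodes. Apply the Cauchy–Schwarz inequality successively at the other nodes, each of which occurs in exactly two factors. By Assumption 2, fixing a label enlarges the $L^2$ norm of a factor by at most a constant. Thus, for a constant $c$, the cumulant is at most

$$c^r(r+1)^{r+1}\prod_{\text{short}}\|f_i\|_{L^2}\prod_{\text{long}}\|h_i\|_{L^2}$$

in magnitude.

*Summing over choices and idle ends.* An end other than 1 or 2 that occurs in only one entry of $I$ must be idle, and this determines the choice for that entry. Given any admissible choice, let $j$ count its idle ends that equal 1 or 2 or occur in another entry. Then $I$ has at most $3^{r+j}$ admissible choices. By the Cauchy–Schwarz inequality, $\kappa_I^2$ is at most the sum over choices of $3^{r+j}$ times the squared cumulant.

Fix $H$, with $k$ short edges, and select its idle ends one at a time. At each step at most $3D+2$ nodes have already been seen, and selecting one of them raises $j$ by at most two. The sum of $3^j$ is therefore at most $\{n+9(3D+2)\}^k\le2n^k$, since $D^2=o(n)$ for small $c_2$.

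Absorb a factor $n$ into each short edge. A short edge then contributes at most $n^{-1/2}t_i$ to (S.6), and a long edge at most $s_i/n$. Apart from a factor $(cD)^{O(r)}$, the contribution of $H$ is at most

$$\prod_{\text{nodes }u}n^{-\deg(u)/2}\prod_{\text{layers }i}t_i^{k_i}s_i^{k_i'},$$

where $k_i$ and $k_i'$ count the short and long edges at layer $i$.

*Summing over hypergraphs.* Fix the isomorphism type of $H$, with nodes 1 and 2 marked, and sum over the identities of its other vertices. Dropping distinctness, the sum factorizes.

A node of degree $k$ contributes $n^{1-k/2}$, or $n^{-k/2}$ if it is marked. A layer with $k$ short and $k'$ long edges contributes $\sum_it_i^ks_i^{k'}$. Since $\sum_it_i^2\le1$, this is at most $\zeta^{k-2}$ if $k'=0$, and at most $\zeta^{k+k'-1}$ otherwise. So each nonspecial vertex contributes at most one, and each special vertex at most $\zeta^{\deg/3}$. The total for one type is at most $\zeta^{r/3}$.

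To count types, call the special vertices and the nodes of long edges junctions. Their total degree is at most $5r$. The short edges form at most $5r/2$ paths, possibly closed, between junctions. A type is determined by its long edges and by the ends and lengths of these paths. There are thus at most $(cD)^{O(r)}$ types.

Consequently, for a constant $c$ and a universal $c'$,

$$E(U^2)\le\sum_{r\ge1}(cD^{c'}\zeta^{1/3})^r.$$

This tends to zero when $c_2\le1/(6c')$. □

*Proof of Corollary* 2. At least one of $nm\rho$ and $n\rho m^{1/2}(1+n^{1/2}\Delta^2)$ is at most $2\ell^{-c_3}$. In the first case almost all nodes are isolated.

In the second, take $\pi$ attaining $\Delta$. Let $\sigma_i$ have mean zero and take the values $1$ and $-c$, with $c>0$ small enough that $v_i\gtrsim\rho$. Then

$$\Big(\sum_it_i^2\Big)^{1/2}+\Big(\sum_is_i^2\Big)^{1/2}\lesssim n\rho m^{1/2}(n^{1/2}\Delta^2+1)\lesssim\ell^{-c_3},$$

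and Theorem 3 applies.

Each layer is left unchanged with a fixed positive probability. By Chebyshev's inequality, the unchanged layers alone retain a constant fraction of $\lambda$ and of every $\gamma_{\pi'}^2$. The perturbation does not increase $\gamma_\pi$. Finally, redrawing the labels changes $\Delta$ by $O_P(n^{-1/2})$, which does not affect the order of $\rho^*$. □

*Proof of Corollary* 3. In (a), $\alpha^2\ge n^{-1/2}$, while the average label is $O_P(n^{-1/2})$. Hence $(n/m)^{1/2}\sum_i\tau_i=\{1+o_P(1)\}\kappa$. Also $\lambda\gtrsim m\beta^2$, so Theorem 2 applies with a smaller $\epsilon$.

In (b), put $X_e=(P_e-\rho_0)/\{\rho_0(1-\rho_0)\}^{1/2}$. Let primes denote an independent copy, and let $R=\sum_eX_eX_e'$. The squared norm of the projection on degree $D$ is

$$\sum_{|I|\le D}\Big\{E\prod_{e\in I}X_e\Big\}^2\le\sum_{k\le D}\frac{E(R^k)}{k!},$$

because every term in the expansion of $E(R^k)$ is a square. Direct expansion gives

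$$R=\frac{\rho_0}{1-\rho_0}\Big(\sum_i\sigma_i\sigma_i'\Big)\Big\{\alpha^2(n-1)\sum_ug_ug_u'+Q\Big\},$$

where $Q$ has degree at most four in independent signs and $E(Q^2)\lesssim n^2$. By Bonami's inequality, $\|Q\|_{L^k}\lesssim k^2n$.

Odd moments of $R$ vanish. Even moments of sums of signs are bounded by the corresponding normal moments, and $\{(k-1)!!\}^2\le k!$. Thus

$$E(R^k)/k!\le\{\kappa+o(1)+O(k^2n\rho_0m^{1/2})\}^k.$$

The sum is bounded for $D\le n^{\epsilon/3}$.

The hypotheses of (b) imply $\alpha\to0$. If also $\beta\to0$, we may take $v_i=\{1-o(1)\}\rho_0$. Then $\sum_it_i^2=\{1+o(1)\}\kappa^2\le1$ and $\zeta\lesssim n^{-\epsilon/2}$, so Theorem 3 applies. □

*Proof of Proposition* 1. Least squares maximizes, over label vectors, the sum over layers and blocks of the squared edge count of a block divided by its number of node pairs. Making the two ends of one edge a cluster gives a value of at least one.

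Let $e_i$ be the number of edges in layer $i$. If every cluster has at least $n\min_ap_a/2$ nodes, the value is $\lesssim n^{-2}\sum_ie_i^2$. The expectation of this bound is at most $mn^2\rho^2+m\rho$, which tends to zero because $m\le n^2$. So with high probability every optimizer has a cluster of fewer than $n\min_ap_a/2$ nodes. Under any matching of labels, at least that many nodes of the corresponding community are misclassified. □
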